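# STOCHASTIC CONVEX PROGRAMMING: A SELF-TUNING PRICE ADJUSTMENT PROCESS

Claude

*Autonomous unpublished manuscript*

We analyse a decomposition method for feasible convex stochastic programs with bounded decisions, on an arbitrary probability space. It is progressive hedging with one change: each scenario raises its own penalty parameter to half the largest price it has faced. With no constraint qualification, the averages of $k$ iterates are feasible in almost every scenario, cost at most the optimal value plus $O(1/k)$, and lie within $O(k^{-1}\log(k/\delta))$ of a non-anticipative policy with probability $1-\delta$. Without a restriction on the dimension, no method exchanging messages of polynomial length improves this rate by more than a logarithmic factor. If some Kuhn–Tucker price belongs to $\mathscr L\log\mathscr L$ and information is nested, the iterates converge to a Kuhn–Tucker pair, the decisions in probability and the prices weakly in $\mathscr L^1$. For the method started from a constant penalty, no weaker moment condition suffices.

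## 1. Introduction

We consider the following problem **P**: find $x=(x_1,\dots,x_N)$ such that

$$x_i \text{ is } \Sigma_i\text{-measurable and } x_i(s)\in C_i \text{ a.s.},\qquad i=1,\dots,N, \tag{1}$$

minimizing

$$F(x)=E f(s,x(s)). \tag{2}$$

Here $E$ is expectation on a complete probability space $(S,\Sigma,\sigma)$, and the $\Sigma_i$ are sub-$\sigma$-fields containing the null sets. A function satisfying (1) is a *policy*. Information is *nested* if $\Sigma_1\subset\dots\subset\Sigma_N$; this is assumed only where stated.

Each $C_i\subset R^{n_i}$ is non-empty, compact and convex, and units are chosen so that its Euclidean diameter is at most 1. A block $x_i$ may be a whole stage or a single coordinate. The function $f$ is a normal convex integrand. Each $f(s,\cdot)$ is proper, and equals $+\infty$ outside $C=C_1\times\dots\times C_N$ and wherever the constraints of scenario $s$ are violated. Throughout, $\min f(s,\cdot)$ is summable and $\inf\mathbf P<+\infty$.

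A *price* is a summable function $\rho=(\rho_1,\dots,\rho_N)$ with $E[\rho_i\mid\Sigma_i]=0$ for all $i$. Then $E\rho\cdot x=0$ for every policy $x$, so

$$g(\rho)=E\min_{\xi}\,[f(s,\xi)-\xi\cdot\rho(s)]\le\inf\mathbf P. \tag{3}$$

A policy $x$ and a price $\rho$ form a *Kuhn–Tucker pair* if $x(s)$ attains the minimum in (3) almost surely, or equivalently if $F(x)=g(\rho)$. The finite number $\Delta=\inf\mathbf P-g(0)$ is the expected value of perfect information.

These prices come from Rockafellar–Wets (1975). Their two-stage program, when $C_1$ and $C_2$ are bounded, is the case $N=2$ with $\Sigma_1$ trivial and $\Sigma_2=\Sigma$. Their non-anticipativity multiplier, less its mean, gives a Kuhn–Tucker price. They pointed out that it should lead to dual methods which solve one finite-dimensional problem per scenario.

The standard method of this kind is progressive hedging [Rockafellar–Wets (1991)], the consensus form of the alternating direction method of multipliers. Recent variants are in Bareilles et al. (2020) and Bùi (2025). Its convergence theory is set in Hilbert space [Eckstein–Bertsekas (1992)] and needs a Kuhn–Tucker price in $\mathscr L^2$. The existence theory supplies prices in $\mathscr L^1$ [Pennanen–Perkkiö (2018)], and in the presence of induced constraints there may be only singular multipliers [Rockafellar–Wets (1976b)].

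There is also the old difficulty of choosing the penalty parameter. With fixed penalties $r_i$, the usual analysis [cf. He–Yuan (2012)] bounds the error after $k$ steps by

$$\frac1{2k}\,E\sum_i\big(r_i+|\rho_i|^2/r_i\big). \tag{4}$$

The best choice is $r_i(s)=|\rho_i(s)|$, which requires knowing the answer.

The following process addresses both difficulties.

*Self-tuning progressive hedging*

*Choose a policy $x^0$ and a positive summable function $\eta$, for instance a constant. Put $w^0=0$ and $r_i^0=\eta$. For $k=0,1,\dots$:*

(a) *$\chi^{k+1}(s)$ minimizes $f(s,\xi)-\xi\cdot w^k(s)+\frac12\sum_i r_i^k(s)\,|\xi_i-x_i^k(s)|^2$ over $\xi$;*

(b) $x_i^{k+1}=E[r_i^k\chi_i^{k+1}\mid\Sigma_i]\,/\,E[r_i^k\mid\Sigma_i]$;

(c) $w_i^{k+1}=w_i^k+r_i^kv_i^{k+1}$, *where* $v^{k+1}=x^{k+1}-\chi^{k+1}$;

(d) $r_i^{k+1}(s)=\max\{r_i^k(s),\ \frac12|w_i^{k+1}(s)|\}$.

Steps (a)–(c) are progressive hedging with weights. Only (d) is new. Write $\bar\chi^k,\bar x^k,\bar w^k$ for the averages of iterates $1,\dots,k$, and put

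$$B(\rho)=E\sum_i\Big[2\eta+3|\rho_i|\log_+\frac{6|\rho_i|}{\eta}\Big].$$

Theorem 1 assumes no multiplier of any kind. It shows that $F(\bar\chi^k)\le\inf\mathbf P+O(1/k)$ and, for constant $\eta$, that $\bar x^k-\bar\chi^k$ has exponential tails on the scale $1/k$. It also gives $g(\bar w^k)\ge g(\rho)-B(\rho)/k$ for every price $\rho$. Up to a logarithm and the term in $\eta$, this is (4) with the best penalties for each scenario.

Theorem 2 shows that the iterates converge to a Kuhn–Tucker pair when information is nested and some Kuhn–Tucker price has $B(\rho)<\infty$. Proposition 4 shows that this moment condition is sharp. In section 4 we show that a scenario of probability $p$ can delay every constant-penalty version for order $p^{-1/2}$ steps, against $\log(1/p)$ here. We also show that the rate $1/k$ cannot be improved in general.

Adaptive penalties have a long history: see He–Yang–Wang (2000), Watson–Woodruff (2011), Xu et al. (2017) and Lorenz–Tran-Dinh (2019). The convergence theorems known to us assume a multiplier in the underlying Hilbert space and require the changes of penalty to die out. Ryu–Liu–Yin (2019) treat a fixed penalty without multipliers and obtain asymptotic results on values.

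The closest quantitative result is that of Sherman (2017). For finitely many linear inequalities on a box, his area-convex regularizer gives a bound of the same order as our Corollary A. Here such a bound is obtained from progressive hedging itself, for arbitrary convex subproblems and probability spaces, with no knowledge of the optimal value or the multipliers.

Multiplicative price changes are familiar from the exponential method of multipliers [Tseng–Bertsekas (1993)]. Increasing diagonal metrics appear in Duchi–Hazan–Singer (2011), and step sizes based on a running maximum in Ivgi–Hinder–Carmon (2023).

We count iterations, taking (a) and (b) to be computed exactly. The rates concern averages. Of these, $\bar\chi^k$ is feasible and nearly non-anticipative, while $\bar x^k$ is non-anticipative and nearly feasible.

## 2. The basic inequality

The minimizer in (a) is unique and measurable. Since (b) is a weighted conditional mean, $x^{k+1}$ is a policy, and

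$$|v_i^{k+1}|\le1,\qquad E[r_i^kv_i^{k+1}\mid\Sigma_i]=0. \tag{5}$$

By (d), $|w_i^k|\le2r_i^k$. Hence $|w_i^{k+1}|\le3r_i^k$ and

$$r_i^k\le r_i^{k+1}\le\tfrac32r_i^k. \tag{6}$$

Inductively, $r^k$ is summable and $w^k$ is a price. Comparison in (a) with a minimizer of $f(s,\cdot)$ shows that $F(\chi^k)$ is finite. We write $R^k=E\sum_ir_i^k$.

The first estimate holds scenario by scenario.

*Proposition 1. For all $i$ and $k\ge1$,*

$$\Big|v_i^k-\frac{w_i^k}{r_i^k}+\frac{w_i^{k-1}}{r_i^{k-1}}\Big|\le3\log\frac{r_i^k}{r_i^{k-1}}, \tag{7}$$

$$k\,|\bar x_i^k-\bar\chi_i^k|\le2+3\log(r_i^k/\eta). \tag{8}$$

*Moreover, for every $a\ge0$,*

$$ak\,|\bar x_i^k-\bar\chi_i^k|\le3a\log_+(6a/\eta)+\tfrac12r_i^k. \tag{9}$$

*Proof.* By (c), the left side of (7) equals $|w_i^k|(1/r_i^{k-1}-1/r_i^k)$. Put $t=r_i^k/r_i^{k-1}$. If $t=1$ this vanishes. Otherwise $|w_i^k|=2r_i^k$, and it equals $2(t-1)\le2t\log t\le3\log t$ by (6). Summing gives (8). For $a>0$, inequality (9) follows from (8) and

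$$\log(r/\eta)\le\log(6a/\eta)+r/(6a)-1.\qquad\square$$

Raising a penalty increases the primal part of the usual Lyapunov function and decreases the dual part. Rule (d) raises it only when the decrease is the larger of the two. For measurable $\xi:S\to C$, not necessarily a policy, define

$$U^k(\xi)=\tfrac12E\sum_i\Big[\frac{|w_i^k|^2}{r_i^k}+r_i^k|x_i^k-\xi_i|^2+3r_i^k\Big],$$

$$e^{k+1}=\tfrac12E\sum_ir_i^k\big(|v_i^{k+1}|^2+|x_i^{k+1}-x_i^k|^2\big).$$

*Proposition 2. If $F(\xi)<\infty$, then*

$$F(\chi^{k+1})-F(\xi)+Ew^{k+1}\cdot\xi+e^{k+1}\le U^k(\xi)-U^{k+1}(\xi). \tag{10}$$

*Consequently,*

$$k\big[F(\bar\chi^k)-F(\xi)+E\bar w^k\cdot\xi\big]\le2R^0-\tfrac32R^k. \tag{11}$$

*Proof.* By (a) and (c),

$$\big(w_i^{k+1}+r_i^k(x_i^k-x_i^{k+1})\big)_{i=1}^N\in\partial f(s,\chi^{k+1}(s)). \tag{12}$$

Apply the subgradient inequality at $\xi(s)$, substitute $\chi^{k+1}=x^{k+1}-v^{k+1}$, and integrate. We have $Ew^{k+1}\cdot x^{k+1}=0$, and $Er_i^k(x_i^k-x_i^{k+1})\cdot v_i^{k+1}=0$ by (5). Therefore

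$$F(\chi^{k+1})-F(\xi)+Ew^{k+1}\cdot\xi\le E\sum_i\big[r_i^k(x_i^k-x_i^{k+1})\cdot(x_i^{k+1}-\xi_i)-w_i^{k+1}\cdot v_i^{k+1}\big].$$

Expanding squares, the right side is

$$\tfrac12E\sum_i\Big[\frac{|w_i^k|^2-|w_i^{k+1}|^2}{r_i^k}+r_i^k|x_i^k-\xi_i|^2-r_i^k|x_i^{k+1}-\xi_i|^2\Big]-e^{k+1}.$$

To obtain (10) it remains to check, with $r=r_i^k$ and $r'=r_i^{k+1}$, that

$$|w_i^{k+1}|^2\Big(\frac1r-\frac1{r'}\Big)\ge(r'-r)\big(|x_i^{k+1}-\xi_i|^2+3\big).$$

This is trivial if $r'=r$. Otherwise $|w_i^{k+1}|=2r'$, so the left side is at least $4(r'-r)$. The right side is at most $4(r'-r)$, because $C_i$ has diameter at most 1.

For (11), sum (10) and use the convexity of $F$ together with $U^0\le2R^0$ and $U^k\ge\frac32R^k$. $\square$

Let $d^k(s)=\max_i|\bar x_i^k(s)-\bar\chi_i^k(s)|$.

*Theorem 1. Under the standing assumptions alone, the following hold for every $k\ge1$.*

(i) $F(\bar\chi^k)\le g(\bar w^k)+2R^0/k\le\inf\mathbf P+2R^0/k$, *where $R^0=NE\eta$.*

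(ii) *If $\eta$ is constant, then*

$$E\exp\big((kd^k-2)/3\big)\le2N+k\Delta/\eta.$$

(iii) $g(\bar w^k)\ge g(\rho)-B(\rho)/k$ *for every price $\rho$.*

*Furthermore, $F(\bar\chi^k)$ and $g(\bar w^k)$ both converge to $\inf\mathbf P$, which is attained.*

*Proof.* In (11) let $\xi(s)$ be a measurable minimizer of $f(s,\xi)-\xi\cdot\bar w^k(s)$. Then

$$k\big[F(\bar\chi^k)-g(\bar w^k)\big]+\tfrac32R^k\le2R^0, \tag{13}$$

which gives (i). Since $F(\bar\chi^k)\ge g(0)$ and $g(\bar w^k)\le\inf\mathbf P$, it also gives $R^k\le2R^0+k\Delta$. By (8),

$$\exp\big((kd^k-2)/3\big)\le\sum_ir_i^k/\eta, \tag{14}$$

and (ii) follows.

For any price $\rho$ we have $F(\bar\chi^k)\ge g(\rho)+E\rho\cdot(\bar\chi^k-\bar x^k)$. Hence, by (9),

$$kF(\bar\chi^k)\ge kg(\rho)-B(\rho)+2R^0-\tfrac12R^k. \tag{15}$$

Together with (13), this gives (iii).

By (14) and $R^k=O(k)$, we have $d^k\to0$ in probability. Every weak cluster point of $\bar\chi^k$ in $\mathscr L^2$ is therefore a policy. The convex functional $F$ is lower semicontinuous by Fatou's lemma, hence weakly so. Thus $\liminf F(\bar\chi^k)\ge\inf\mathbf P$. By (i), both sequences of values converge to $\inf\mathbf P$ and the cluster points are optimal. $\square$

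The last assertion gives a constructive proof of the relation $\min\mathbf P=\sup g$, a duality theorem of the kind established in Rockafellar–Wets (1976a). The initial penalty needs little care: taking it small improves (i) and costs only a logarithm in the bound on $d^k$.

*Corollary A. Let $\eta$ be constant and $0<\delta<1$. With probability at least $1-\delta$,*

$$d^k\le\frac1k\Big(2+3\log\frac{2N+k\Delta/\eta}{\delta}\Big).$$

*If $S$ is finite and every scenario has probability at least $\delta$, this holds in every scenario.*

*Proof.* Apply Markov's inequality to (ii). In the finite case, bound the expectation in (ii) below by one of its terms. $\square$

Under strict feasibility one obtains a true policy which violates the constraints with exponentially small probability. Relatively complete recourse is not needed.

*Corollary B. Suppose $f(s,\xi)=f_0(s,\xi)$ when $\xi\in C$ and $f_1(s,\xi)\le0$, and $f=+\infty$ otherwise. Let $f_0,f_1$ be measurable in $s$, and convex and $\lambda$-Lipschitz on $C$ for the norm $\max_i|\xi_i|$. Suppose some policy $z$ has $f_1(s,z(s))\le-\gamma<0$ a.s. Fix $0<\varepsilon\le1$, and run the process with $\eta=\lambda/N$ and the constraint tightened to $f_1\le-\varepsilon\gamma$. Then*

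$$\sigma\{s\mid f_1(s,\bar x^k(s))>0\}\le2N(k+2)\,e^{-k\varepsilon\gamma/(3\lambda)},$$

$$Ef_0(s,\bar x^k(s))\le\inf\mathbf P+\lambda\varepsilon+\frac\lambda k\big(4+3\log(N(k+2))\big).$$

*Proof.* Mixing a feasible policy with $z$ shows that tightening raises the optimal value by at most $\lambda\varepsilon$. The tightened problem has $\Delta\le\lambda$, so the bound in (ii) is at most $N(k+2)$. A violation requires $d^k>\varepsilon\gamma/\lambda$, and Markov's inequality gives the first estimate. Jensen's inequality gives $kEd^k\le2+3\log(N(k+2))$, which with (i) yields the second. $\square$

## 3. Convergence to the Kuhn–Tucker conditions

We first need a way of truncating prices. The next statement is a variant of the density of martingale measures with bounded densities [Kabanov–Stricker (2001)].

*Proposition 3. Let information be nested, let $\pi$ be a price, and let $A_m\in\Sigma$ satisfy $1_{A_m}\to1$ a.s. Then there are measurable functions $\theta_m:S\to[0,2^N]$, vanishing off $A_m$ and tending to 1 a.s., such that each $\theta_m\pi$ is a price.*

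*Proof.* Consider first $\sigma$-fields $\mathscr G\subset\mathscr G'$, a summable $\mathscr G'$-measurable vector $u$, and sets $A_m\in\mathscr G'$ with $1_{A_m}\to1$ a.s. Put $\phi=u/(1+|u|)$ and

$$M=E[u\phi^{\mathsf T}\mid\mathscr G],\quad M_m=E[1_{A_m}u\phi^{\mathsf T}\mid\mathscr G],\quad c_m=E[(1-1_{A_m})u\mid\mathscr G].$$

Almost surely $0\preceq M_m\preceq M$, $M_m\to M$ and $c_m\to0$. Also $u$ lies a.s. in the range of $M$, and hence so does $c_m$. For almost every $s$ the ranges of $M_m$ and $M$ eventually coincide. Using the pseudoinverse, $b_m=M_m^+c_m$ therefore tends to 0 and eventually solves $M_mb_m=c_m$. Set

$$A_m'=\{M_mb_m=c_m,\ |b_m|\le1\}\in\mathscr G,\qquad\vartheta_m=1_{A_m\cap A_m'}(1+b_m\cdot\phi).$$

Then $1_{A_m'}\to1$ and $\vartheta_m\to1$ a.s., $0\le\vartheta_m\le2$, and

$$E[\vartheta_mu\mid\mathscr G]=1_{A_m'}E[u\mid\mathscr G].$$

Put $\Sigma_{N+1}=\Sigma$. Apply this construction for $i=N,\dots,1$ with $(\mathscr G,\mathscr G')=(\Sigma_i,\Sigma_{i+1})$ and $u=E[\pi\mid\Sigma_{i+1}]$, using the sets $A_m'$ from each step as the sets $A_m$ of the next. Let $\theta_m$ be the product of the $N$ resulting factors. Successive conditioning shows that $E[\theta_m\pi\mid\Sigma_i]$ is a random scalar multiple of $E[\pi\mid\Sigma_i]$, whose $i$th block is zero. $\square$

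*Theorem 2. Suppose there is a Kuhn–Tucker price $\rho$ with $B=B(\rho)<\infty$. For constant $\eta$ this means $E|\rho|\log_+|\rho|<\infty$. Then:*

(i) $R^k\le B$ *for all $k$, and* $E\sum_i\sup_k|w_i^k|\le2B$.

(ii) $|F(\bar\chi^k)-\inf\mathbf P|\le2B/k$ *and* $0\le\inf\mathbf P-g(\bar w^k)\le B/k$.

(iii) *$x^k-\chi^k\to0$ a.s., and $x^k$ converges weakly\* in $\mathscr L^\infty$ to an optimal policy $x^\infty$. The sequence $w^k$ is relatively weakly compact in $\mathscr L^1$, and all its cluster points are Kuhn–Tucker prices.*

(iv) *If information is nested, then $x^k\to x^\infty$ in probability and $w^k$ converges weakly in $\mathscr L^1$.*

*Proof.* Let $Z$ be the set of optimal policies and put

$$h^k=F(\chi^k)-\inf\mathbf P+E\rho\cdot v^k.$$

This is the expectation of the non-negative amount by which $\chi^k(s)$ misses the minimum in (3). Sum (10) with $\xi\in Z$ and apply (9) with $a=|\rho_i|$. The result is

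$$R^k+\sum_{j=1}^k(h^j+e^j)\le B. \tag{16}$$

Thus $r_i^k$ increases to a summable function $r_i^\infty$, and $|w_i^k|\le2r_i^\infty$. This proves (i). Assertion (ii) follows from Theorem 1 and (15).

*Proof of (iii).* Since $\sum e^j<\infty$ and $r_i^k\ge\eta>0$, both $v^k$ and $x^k-x^{k-1}$ tend to zero a.s. Since $h^k\to0$, it follows that $F(\chi^k)\to\inf\mathbf P$. From (12),

$$g(w^k)\ge F(\chi^k)+Ew^k\cdot v^k-E\sum_ir_i^\infty|x_i^k-x_i^{k-1}|,$$

so $g(w^k)\to\inf\mathbf P$ by dominated convergence. The sequence $w^k$ is dominated, hence relatively weakly compact. The function $g$ is concave and continuous on $\mathscr L^1$, hence weakly upper semicontinuous. Every cluster point is therefore a Kuhn–Tucker price.

Call a Kuhn–Tucker price $\pi$ *tame* if $E\sum_i|\pi_i|\log(r_i^\infty/\eta)<\infty$. The logarithmic inequality used for (9) shows that $\rho$ is tame. For tame $\pi$ and $z\in Z$ let

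$$V^k(z,\pi)=U^k(z)-E\sum_i\pi_i\cdot w_i^k/r_i^k.$$

We have $F(\chi^j)-\inf\mathbf P\ge-E\pi\cdot v^j$. Hence (10) and (7) give, for $l\ge k$,

$$V^l(z,\pi)\le V^k(z,\pi)+3E\sum_i|\pi_i|\log(r_i^\infty/r_i^k). \tag{17}$$

The last term tends to zero and does not depend on $z$. As $V^k(z,\pi)$ is bounded below, it converges.

We now use the argument of Opial (1967) in the Hilbert space with inner product $\langle x,z\rangle=E\sum_ir_i^\infty x_i\cdot z_i$. Weak cluster points of $x^k$ belong to $Z$, by lower semicontinuity of $F$. Uniformly for $z\in Z$,

$$V^k(z,\rho)=\tfrac12\|x^k-z\|^2+c_k+o(1), \tag{18}$$

where $c_k$ does not depend on $z$. So $\langle x^k,z-z'\rangle$ converges for all $z,z'\in Z$. Taking $z,z'$ to be two cluster points gives $\|z-z'\|=0$. Thus $x^k$ converges weakly to some $x^\infty\in Z$. For uniformly bounded functions this is the same as weak\* convergence in $\mathscr L^\infty$.

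*Convergence of the decisions in (iv).* By (18), uniformly for $z\in Z$,

$$V^k(z,\rho)=V^k(x^\infty,\rho)+\tfrac12\|z-x^\infty\|^2-\langle x^k-x^\infty,z-x^\infty\rangle+o(1).$$

Letting $l\to\infty$ in (17) therefore gives

$$\limsup_{k\to\infty}\ \sup_{z\in Z}\ \langle x^k-x^\infty,z-x^\infty\rangle\le0.$$

It suffices to show that the distance from $x^k$ to $Z$ tends to zero, since inserting a point of $Z$ close to $x^k$ then yields $\|x^k-x^\infty\|\to0$.

Let $K_i(s)$ be the convex hull of the cluster points of $(x_1^k(s),\dots,x_i^k(s))$. These sets are compact, $K_i$ is $\Sigma_i$-measurable, and $K_{i-1}(s)$ is the projection of $K_i(s)$. For these measurability facts and the selections below, see Rockafellar–Wets (1998, chapter 14). Because $\sum h^j<\infty$ and $v^k\to0$, almost surely every point of $K_N(s)$ attains the minimum in (3). Hence every policy with values in $K_N$ belongs to $Z$.

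Construct a policy $z^\circ$ by choosing $z_i^\circ$ measurably in the relative interior of the fibre of $K_i$ over $(z_1^\circ,\dots,z_{i-1}^\circ)$. Then $z^\circ(s)\in\operatorname{ri}K_N(s)$ [Rockafellar (1970, Theorem 6.8)]. Fix $0<t<1$ and put $y^k=(1-t)x^k+tz^\circ$. Define $z^k\in Z$ by letting $z_i^k$ be the point nearest to $y_i^k$ in the fibre of $K_i$ over $(z_1^k,\dots,z_{i-1}^k)$.

Fix $s$ and a subsequence along which $y^k(s)\to y$. Then $y\in\operatorname{ri}K_N(s)$, so $(y_1,\dots,y_i)\in\operatorname{ri}K_i(s)$ for each $i$. A multifunction with convex graph is inner semicontinuous, relative to its domain, on the relative interior of that domain [Rockafellar–Wets (1998, Theorem 5.9)]. Induction on $i$ thus gives $z_i^k(s)\to y_i$ along the subsequence. Hence $z^k-y^k\to0$ a.s., and $\limsup\|x^k-z^k\|\le t\sqrt B$. Since $t$ is arbitrary, the distance tends to zero.

*Convergence of the prices in (iv).* Let $w'$ and $w''$ be weak cluster points. Apply Proposition 3 to the price $w'-\rho$ and the sets $A_m=\{\max_ir_i^\infty\le m\eta\}$. The price

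$$\pi^m=\rho+2^{-N}\theta_m(w'-\rho)$$

is pointwise a convex combination of two subgradients of $f(s,\cdot)$ at $x^\infty(s)$, so it is a Kuhn–Tucker price. It equals $\rho$ off $A_m$, so it is tame. Therefore $V^k(x^\infty,\pi^m)-V^k(x^\infty,\rho)$ converges.

The functions $w_i^k/r_i^k$ are bounded by 2. Along the two subsequences they converge weakly\* to $w_i'/r_i^\infty$ and $w_i''/r_i^\infty$. It follows that

$$E\,\theta_m\sum_i(w_i'-\rho_i)\cdot(w_i'-w_i'')/r_i^\infty=0.$$

Let $m\to\infty$ to remove $\theta_m$. The same argument applies with $w''-\rho$ in place of $w'-\rho$. Subtracting the two equations gives $w'=w''$. $\square$

The penalties also detect whether summable multipliers exist.

*Corollary C. A Kuhn–Tucker pair exists if and only if $\sup_kR^k<\infty$ for some positive summable $\eta$.*

*Proof.* If $\rho$ is a Kuhn–Tucker price, then $B(\rho)<\infty$ for any positive summable $\eta\ge|\rho|$, and Theorem 2 applies. Conversely, if $R^k$ is bounded then $\bar w^k$ is dominated. By Theorem 1, any weak cluster point $\rho$ has $g(\rho)=\min\mathbf P$. $\square$

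In particular, Theorem 2 covers any summable Kuhn–Tucker price for which a summable bound is known. Without such knowledge the logarithmic moment is needed.

*Proposition 4. Let $\Phi:[0,\infty[\,\to[0,\infty[$ satisfy $\Phi(t)=o(t\log t)$ as $t\to\infty$. There is a problem with linear costs and a single first-stage decision in $[0,1]$ which has a Kuhn–Tucker price $\rho$ with $E\Phi(|\rho|)<\infty$, and for which, with $\eta=1$, neither $x^k$ nor $\bar x^k$ converges.*

*Proof.* Let $k_0=1$. Choose integers $k_j\ge200k_{j-1}$ such that $\Phi(t)\le200^{-j}\,t\log t$ whenever $t\ge4^{k_j}/k_j$. Put $a_0=0$ and $a_j=100^j/k_j\le2^{-j}$.

On $S=\{0,1,\dots\}$ give scenario $j\ge1$ the probability $p_j=4^{-k_{j-1}}$, and give the remainder to 0. Let $f(j,\xi)=\rho(j)\xi$ on $[0,1]$, where

$$\rho(0)=0,\qquad\rho(j)=(-1)^j(a_{j-1}+a_j)/p_j.$$

Then $\sum_{l\le j}p_l\rho(l)=(-1)^ja_j\to0$. So $\rho$ is a price, and it forms a Kuhn–Tucker pair with every decision. Since $\log_+(6|\rho(j)|)\le4k_{j-1}$,

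$$p_j|\rho(j)|\log_+(6|\rho(j)|)\le8\cdot100^{j-1}. \tag{19}$$

For $j\ge1$ we have $|\rho(j+1)|\ge4^{k_j}/k_j$, so $p_{j+1}\Phi(|\rho(j+1)|)\le8\cdot2^{-j}$. Hence $E\Phi(|\rho|)<\infty$.

Let $z_j=0$ for even $j$ and $z_j=1$ for odd $j$. Apply (11) with $k=k_j$, taking $\xi=z_j$ in scenarios $0,\dots,j$ and $\xi=\bar\chi^k$ in the others. The latter have total probability at most $\frac434^{-k}$, and $|\bar w^k|\le2(3/2)^k$. Thus

$$k|E\bar w^k\xi|=k|E\bar w^k(\xi-z_j)|\le1.$$

In scenarios $0,\dots,j$, use (9) and (19) to replace $\bar\chi^k$ by $\bar x^k$. This gives

$$k_ja_j|\bar x^{k_j}-z_j|\le3+24\sum_{l=1}^j100^{l-1}.$$

Since $k_ja_j=100^j$, we get $|\bar x^{k_j}-z_j|<1/3$ for all $j\ge1$. So $\bar x^k$ does not converge, and neither does $x^k$. $\square$

## 4. Lower bounds

No constant penalty can replace rule (d). Take one first-stage decision in $[0,1]$, no costs, and two scenarios. Scenario 1 has probability $p\le1/2$ and requires $\xi=1$. Scenario 0 imposes nothing.

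Run (a)–(c) from $x^0=0$ with any constant penalty $r$. Then $|w^k(1)|\le rk$, so $|w^k(0)|\le prk/(1-p)$ and $\chi^{k+1}(0)\le x^k+pk/(1-p)$. Hence $x^{k+1}\le x^k+p(k+1)$, and $x^k\le pk^2$. At least $(2p)^{-1/2}$ steps are needed to come within $1/2$ of the only feasible decision. With (d), Corollary A gives

$$|\bar x^k-1|\le\big(2+3\log(2/p)\big)/k.$$

We next compare the process with all other forms of decomposition. Take $T$ equally likely scenarios and first-stage decisions only. Let $f(s,\cdot)$ be the indicator of a polytope $K_s\subset[0,1]^n$ known only to scenario $s$.

In each round of a *protocol*, every scenario publishes $b$ bits. These may depend in any way on its own polytope, the earlier rounds and shared random choices. The output is a function of the messages and the random choices.

Bounds of order $1/\varepsilon$ for restricted classes of distributed methods were proved by Arjevani–Shamir (2015). The argument below uses pointer chasing in the manner of Nisan–Wigderson (1993).

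*Theorem 3. Let $T\ge2$ and $b\ge1$. For some $n=O(T^3\log(Tb))$ there is a finite family of feasible problems of this form with the following property. Every protocol with fewer than $T$ rounds fails on some member, with probability greater than $1/2$, to produce a point within $\varepsilon=1/(36T)$ of each $K_s$ in the maximum norm.*

*Proof.* Let $M=16T^3b$, $\gamma=1/(4T+2)$ and $\nu=\lceil\gamma^{-2}\log M\rceil$. By Hoeffding's inequality there are $u_1,\dots,u_M\in\{0,1\}^\nu$ such that the functions $D_j(z)=\|z-u_j\|_1/\nu$ satisfy

$$|D_j(u_l)-\tfrac12|\le\gamma\qquad\text{for }j\ne l.$$

Each $D_j$ is affine on the cube and 1-Lipschitz for the maximum norm.

Write $x=(z_1,\dots,z_T)\in[0,1]^{T\nu}$ and fix $z_0=u_1$. Given maps $\psi_1,\dots,\psi_T$ of $\{1,\dots,M\}$ into itself, define $K_s$ by

$$D_{\psi_s(j)}(z_s)\le(1+1/T)\,D_j(z_{s-1}),\qquad j=1,\dots,M.$$

Put $j_0=1$ and $j_s=\psi_s(j_{s-1})$. Since $(\frac12+\gamma)/(\frac12-\gamma)=1+1/T$, the point with $z_s=u_{j_s}$ belongs to every $K_s$.

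If $x$ is within $\varepsilon$ of every $K_s$, then

$$D_{j_s}(z_s)\le(1+1/T)D_{j_{s-1}}(z_{s-1})+3\varepsilon.$$

Hence $D_{j_T}(z_T)<6\varepsilon T=1/6$, and $z_T$ determines $j_T$.

Choose the maps independently and uniformly. It suffices to bound the probability that a deterministic protocol with $T-1$ rounds finds $j_T$. Reveal $j_t$ after round $t$, and let $H_t$ be the history including this revelation. Each item of the history is a function of one map and earlier items. The maps therefore remain independent given any initial part of the history.

Let $\alpha_t$ be the expected total variation distance between the law of $j_{t+1}$ given $H_t$ and the uniform law. Thus $\alpha_0=0$. For $1\le t<T$, let $G$ consist of $H_{t-1}$ and the message of scenario $t+1$ in round $t$. Let $\tau_j$ be the distance from uniform of the law of $\psi_{t+1}(j)$ given $G$.

By conditional independence, the rest of $H_t$ does not change the law of $\psi_{t+1}$, and $j_t$ has the same law given $G$ as given $H_{t-1}$. Therefore

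$$\alpha_t=E\tau_{j_t}\le\alpha_{t-1}+\frac1M\sum_jE\tau_j.$$

By the chain rule, only the messages of scenario $t+1$ contribute to the mutual information $I(\psi_{t+1};G)$, which is thus at most $Tb$. The values $\psi_{t+1}(j)$ are initially independent, so Pinsker's inequality gives

$$2\sum_jE\tau_j^2\le\sum_jI(\psi_{t+1}(j);G)\le Tb.$$

Hence $\alpha_{T-1}\le T\sqrt{Tb/M}=1/4$. The probability of finding $j_T$ is at most $1/M+1/4<1/2$. $\square$

Exact subproblem solutions are covered by this model. The minimizer over $K_s$ of an announced strictly convex quadratic is determined by at most $n$ of the constraints. Naming these takes $O(n\log M)$ bits, which is at most $b$ for a suitable $b$ polynomial in $T$.

Treat each coordinate as a block. Corollary A then reaches accuracy $\varepsilon$ on these problems in $O(T\log(nT))$ steps. For $b$ polynomial in $T$ this is $O(T\log T)$, against the lower bound $T$.

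## 5. Equilibrium prices

In the interpretation of Rockafellar–Wets (1975, section 4), $v(s)=x_1-\chi_1(s)$ is a revision of the first-stage decision made after $s$ is known. An equilibrium price is one at which no revision is worth buying. Steps (a)–(d) describe how such a price can be reached.

Each scenario is quoted a linear price and a quadratic surcharge, and announces the decision it would like. The common decision is the mean of the announcements, weighted by the surcharges. Each price then moves against the revision requested. The surcharge of a scenario depends only on its own past prices.

A scenario which keeps asking for the same revision sees its price, and its weight in the mean, grow geometrically. This is the content of (8), and it explains why a scenario of probability $p$ can enforce its constraint after about $\log(1/p)$ steps. Inequality (13) prevents a general escalation: apart from a fixed initial allowance, the expected surcharge can grow only to the extent that revisions have brought the cost below the optimum.

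When an equilibrium price exists in $\mathscr L\log\mathscr L$, these cumulative savings are bounded and the surcharges converge. With nested information the process then converges to an equilibrium. When no equilibrium price exists, the expected surcharge grows without bound, but at most linearly. Since only its logarithm enters (8), the average revisions still vanish at the rate given in Corollary A.
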